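# On the role of rationality in stochastic programs with complete integer recourse: sharp Hölder exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-stage stochastic programs with a rational, dual feasible and complete mixed-integer second stage, Schultz proved that the expected recourse is locally Lipschitz. His hypotheses on the distribution are finite first moments and a conditional density of the right-hand side whose one-dimensional marginals are bounded and have monotone tails. We show that this theorem is false for real recourse matrices, and we determine what remains of it.

Under the same hypotheses the expected recourse is locally Hölder with exponent $1/r$, where $r$ is a rank over $\mathbb Q$ attached to the second stage. This exponent is best possible for every $r\ge2$, already with two constraints. For dual nondegenerate second stages with $s\ge 2$ constraints the exponent $1/s$ is valid, and every number in $[1/s,1/2]$ is the exact worst-case exponent of one of them. For rational matrices, the Lipschitz constant can grow almost linearly with the denominators. We also treat higher moments and, for compact first-stage sets, the Wasserstein stability of optimal values.

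*Keywords:* Stochastic integer programming; Irrational data; Hölder continuity; Stability; Diophantine approximation

## 1. Introduction

Let $\mu$ be the joint distribution of a vector $z\in\mathbb R^s$ and an $s\times m$ matrix $A$. We study the program

$$\mathrm P(\mu)\qquad \inf\{f(x)+Q(x,\mu):x\in C\},\qquad Q(x,\mu)=\int\Phi(z-Ax)\,\mu(\mathrm d(z,A)),$$

where

$$\Phi(b)=\inf\{q^Ty+q'^Ty':\ Wy+W'y'=b,\ y\in\mathbb Z_+^{\bar s},\ y'\in\mathbb R_+^{s'}\}.\tag{1.1}$$

The function $f$ is continuous and $C\subset\mathbb R^m$ is nonempty and closed. The data in (1.1) are arbitrary *real* numbers. Schultz [16] works with the following assumptions.

**(A1)** There is a dual feasible point, i.e., a vector $u$ with $W^Tu\le q$, $W'^Tu\le q'$.

**(A2)** Problem (1.1) is feasible for every $b\in\mathbb R^s$.

**(A3)** $\mu$ has finite first moments.

**(A4)** For almost all $A$, the conditional distribution of $z$ has a density. For each unit vector $\theta$ there is a constant $c_\theta$ such that, for almost all $A$, the conditional density of $\theta^Tz$ is at most $c_\theta$, nondecreasing on $(-\infty,-c_\theta]$ and nonincreasing on $[c_\theta,\infty)$.

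We assume (A1) and (A2) throughout. For $p\ge1$, let $\mathcal M_p$ be the class of measures satisfying (A4) and having finite $p$th moments.

If $W,W'$ are rational and $\mu\in\mathcal M_1$, then $Q(\cdot,\mu)$ is Lipschitz on bounded sets [16, Proposition 3.6]. Examples in [15] show that both boundedness and monotonicity are needed in (A4). We ask how far the theorem extends without rationality. Put

$$\gamma_p(\Phi)=\sup\{\gamma\le1:\ Q(\cdot,\mu)\text{ is }\gamma\text{-Hölder on bounded sets for all }m\text{ and all }\mu\in\mathcal M_p\}.$$

A small example shows what can happen. For $a\in(0,1)^n$ and $s=n+1$, let

$$\Phi_a(b)=\min\Big\{\sum_{j=1}^n|b_j-y_j|+\Big(b_0+y_0-\sum_{j=1}^na_jy_j\Big):\ \sum_{j=1}^na_jy_j\le b_0+y_0,\ y\in\mathbb Z_+^{n+1}\Big\}.\tag{1.2}$$

Here $y_j$ units are produced against a demand $b_j$. They consume a resource whose stock $b_0$ can be increased in unit batches. Deviations from demand and unused resource are penalized.

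For $n=1$ the jumps of $\Phi_a$ lie on the lines $b_0\in\mathbb Z+a\mathbb Z$, which are dense when $a$ is irrational. Only finitely many of them carry a jump in any bounded region, but the distribution of $b_0$ does not tell where along a line the mass is placed. We shall see that $\gamma_1(\Phi_a)$ equals $1$ for rational $a$ and $1/2$ for every irrational $a$.

Our results are as follows. The rank $r$ is defined in Section 2. It equals $1$ for rational data and is at most $\max\{1,\bar s\}$.

1. The exponent $p/(p+r-1)$ is always valid on $\mathcal M_p$ (Corollary 3.2). For every $r\ge2$, no modulus of smaller order is valid for all second stages of rank $r$, even with $s=2$ (Proposition 4.9).
2. For dual nondegenerate second stages, $r$ can be replaced by $\min\{r,s\}$. For $s\ge2$, their exponents $\gamma_p$ take every value in $[p/(p+s-1),\,p/(p+1)]$ (Proposition 4.7).
3. The failure occurs whenever an optimal-basis condition and a Diophantine condition hold (Proposition 4.4). It also forces large Lipschitz constants for rational data (Proposition 4.8).

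All counterexamples have $m=1$ and nonrandom $A$, while the upper bounds allow random $A$. The counterexamples necessarily have unbounded support and irregular joint densities (Remark 3.3).

Continuity of $Q$ was first studied by Stougie [18], and the Lipschitz theorem for fixed $A$ is in [15]. These questions are closely tied to the theory of rational value functions [1,2]. Rational recourse matrices are also assumed in the quantitative stability results [12,14,17] and in the mixed-integer linear part of [4]. A recent approach through problem-dependent transport costs is [11]. For irrational data, nonattainment of the infimum is classical [9], the loss of lower semicontinuity is noted in [16], and integrality gaps beyond rational polyhedra are studied in [8]. We know of no earlier counterexample to the Lipschitz theorem for real data, and of no Hölder exponents replacing it.

Section 2 describes value functions with real data. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 treats stability, and Section 6 concludes.

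## 2. Prerequisites

We write $X\lesssim Y$ if $X\le cY$ with a constant independent of the running variables, and $X\asymp Y$ if the reverse estimate holds too. Let $w_j$ be the columns of $W$ and $K=W'(\mathbb R^{s'}_+)$. The value function $\Phi_0$ of the linear relaxation is finite and Lipschitz. The function $\Phi$ is finite and subadditive. It is Borel, being a countable infimum of extended-valued polyhedral functions.

**Proposition 2.1.** *The cone $K$ has interior points, and there are constants $L,\beta$ such that*

$$0\le\Phi-\Phi_0\le\beta,\qquad \Phi(b+v)\le\Phi(b)+L\|v\|\quad(b\in\mathbb R^s,\ v\in K).\tag{2.1}$$

**Proof.** By (A2), countably many translates of $K$ cover $\mathbb R^s$, so $K$ has interior points. Using only continuous variables gives $\Phi(v)\le L\|v\|$ on $K$, and subadditivity gives the second estimate. Every bounded set lies in a translate of $K$. Hence $\Phi$ is bounded above on bounded sets.

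Let $(y,y')$ solve the relaxation at $b$. Then

$$\Phi(b)\le q^T\lfloor y\rfloor+q'^Ty'+\Phi\big(W(y-\lfloor y\rfloor)\big)\le\Phi_0(b)+\beta.\qquad\square$$

We enlarge $L$ when necessary, in particular so that it is a Lipschitz constant of $\Phi_0$.

Call a column of $(W,W')$ *tight* if its dual constraint is active at every dual feasible point. Apply strict complementarity [5] to the relaxation with $b=0$. It gives a dual feasible $u^*$ at which only the tight columns are active, and a linear relation among the tight columns whose coefficient vector $\rho$ is strictly positive.

Let $S$ be the set of nonnegative combinations of tight columns, with integer coefficients on the columns of $W$. By Dirichlet's theorem there are integers $i\to\infty$ for which the distance from $i\rho$ to an integer vector tends to zero. Subtracting the coefficients of an element $g\in S$ from these integer vectors shows that $-g\in\operatorname{cl}S$. Thus $\operatorname{cl}S$ is a closed subgroup of $\mathbb R^s$. Its connected component $V$ of zero is a linear subspace, and $(\operatorname{cl}S)/V$ is discrete. If no column is tight, then $V=\{0\}$.

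Let $\mathcal D$ be the set of unit inner facet normals of $K+V$, and define the *rank*

$$r=\max\Big\{1,\ \max_{d\in\mathcal D}\ \dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{d^Tw_1,\dots,d^Tw_{\bar s}\}\Big\}.$$

For rational $W,W'$, the space $V$ is spanned by the tight columns of $W'$. Then $K+V$ is rational and $r=1$.

The dual feasible set is bounded by (A2). The second stage is *dual nondegenerate* if exactly $s$ constraints are active at each of its vertices. Put

$$\nu_*=\begin{cases}\min\{r,s\}-1&\text{in the dual nondegenerate case},\\ r-1&\text{otherwise.}\end{cases}$$

**Proposition 2.2.** *For $R\ge1$ there are finite sets $Y(R)\subset\mathbb Z_+^{\bar s}$, with $\|y\|\lesssim R$ on $Y(R)$, such that the sets $\mathcal T_d(R)=\{d^TWy:y\in Y(R)\}$, $d\in\mathcal D$, have the following properties.*

(i) *Suppose that $\|b'\|,\|b''\|<R$ and that, for every $d\in\mathcal D$, the closed interval between $d^Tb'$ and $d^Tb''$ misses $\mathcal T_d(R)$. Then $|\Phi(b')-\Phi(b'')|\le L\|b'-b''\|$.*

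(ii) *Every interval of length one contains $\lesssim R^{\nu_*}$ points of $\mathcal T_d(R)$.*

**Proof.** Replace the costs by the reduced costs at $u^*$. This changes $\Phi$ by a linear function. Tight columns now have cost zero, and all others have positive cost. Put

$$\Psi(v)=\min\{q'^Ty':y'\ge0,\ v-W'y'\in V\},\qquad \bar\Phi(b)=\inf_{y\in\mathbb Z^{\bar s}_+}\{q^Ty+\Psi(b-Wy)\}.$$

The function $\Psi$ is Lipschitz on $K+V$ and infinite elsewhere, and $\bar\Phi\le\Phi$.

Let $\|b\|<R$. In a solution of cost at most $\bar\Phi(b)+1\lesssim R$, the variables of nontight columns are $\lesssim R$. The tight continuous columns lie in $V$. So the contribution of the tight integer columns has norm $\lesssim R$ modulo $V$.

The image of $S$ is dense in the lattice $(\operatorname{cl}S)/V$, and hence equals it. Represent a lattice basis and its negatives by elements of $S$. With these representations, the above contribution can be rewritten modulo $V$ with nonnegative integer coefficients $\lesssim R$, at the same cost. Therefore the infimum defining $\bar\Phi(b)$ is attained in $Y(R)=\{y\in\mathbb Z_+^{\bar s}:\|y\|\le cR\}$ for a suitable $c$.

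The hyperplanes $d^Tb=t$, $t\in\mathcal T_d(R)$, $d\in\mathcal D$, cut the open ball of radius $R$ into open convex cells. On each cell the set of $y\in Y(R)$ with $b-Wy\in K+V$ is constant. Hence $\bar\Phi$ has the Lipschitz constant of $\Psi$ there.

To prove (i), it remains to show that $\Phi=\bar\Phi$ on the cells. Let $v\in\operatorname{int}K$ and $b-v=Wy+W'y'+g$ with $g\in V$. Choose $g_i\in S$ tending to $g$. For large $i$ we have $v+g-g_i\in K$, and

$$b=Wy+W'y'+g_i+(v+g-g_i).$$

Since $g_i$ costs nothing, $\Phi(b)\le\bar\Phi(b-v)+L\|v\|$. Now let $v\to0$.

For (ii), the group generated by the numbers $d^Tw_j$ is free of rank at most $r$. In a fixed basis, the elements of $\mathcal T_d(R)$ have coordinates $\lesssim R$. Once all but one coordinate are fixed, boundedly many elements lie in a given unit interval. This gives the bound $R^{r-1}$.

In the dual nondegenerate case no column is tight, since the active columns at a vertex are independent. We use an observation of Gomory [6]. At an optimal dual vertex for $b$, the sum of reduced costs times variables in an optimal mixed-integer solution equals $\Phi(b)-\Phi_0(b)\le\beta$. Thus at most $s$ entries of $y$ exceed a fixed constant. Keep only such $y$ in $Y(R)$; the proof of (i) is unaffected.

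There are boundedly many choices for the positions of the large entries and the values of the others. If $d^Tw_j=0$ at all these positions, we obtain one value of $d^TWy$. Otherwise, fix all large entries except one with $d^Tw_j\ne0$. This gives the bound $R^{s-1}$. $\square$

In particular, $\Phi$ is continuous outside a countable union of hyperplanes.

## 3. Hölder continuity of the expected recourse function

For $0<h\le1$, let $\mathcal N(R,h)$ be the least positive integer such that each set $\mathcal T_d(R)\cap[t,t+1]$ can be covered by that many intervals of length $h$.

Under (A4), the suprema of the conditional density of $d^Tz$ over the intervals $[i,i+1]$, $i\in\mathbb Z$, have a sum that is bounded uniformly in $A$. The $h'$-neighbourhood of $\mathcal T_d(R)$ meets each unit interval in measure at most $3\mathcal N(R,h)(h+2h')$. Hence, for almost all $A$ and all $t\in\mathbb R$, $h'\ge0$,

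$$\mu\big(\operatorname{dist}(d^Tz-t,\mathcal T_d(R))\le h'\ \big|\ A\big)\lesssim\mathcal N(R,h)(h+h').\tag{3.1}$$

**Proposition 3.1.** *Assume* (A1), (A2)*, let $\mu\in\mathcal M_p$, and let $X\subset\mathbb R^m$ be bounded. For $x',x''\in X$ with $\|x'-x''\|\le h\le1$ and all $R\ge1$,*

$$|Q(x',\mu)-Q(x'',\mu)|\lesssim h\,\mathcal N(R,h)+R^{-p}.$$

*The constant depends only on $\mu,p,X,L,\beta,\mathcal D$.*

**Proof.** Put $b'=z-Ax'$ and $b''=z-Ax''$. By (2.1),

$$|\Phi(b')-\Phi(b'')|\le L\|A\|h+\beta.$$

By Proposition 2.2(i), the term $\beta$ can be omitted unless $\max\{\|b'\|,\|b''\|\}\ge R$ or $\operatorname{dist}(d^Tb',\mathcal T_d(R))\le\|A\|h$ for some $d\in\mathcal D$. The first event has probability $\lesssim R^{-p}$. By (3.1), the second has probability $\lesssim h\,\mathcal N(R,h)\int(1+\|A\|)\,\mathrm d\mu$. $\square$

**Corollary 3.2.** *Assume* (A1), (A2) *and let $\mu\in\mathcal M_p$. Then $Q(\cdot,\mu)$ is Hölder on bounded sets with exponent $p/(p+\nu_*)$.*

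**Proof.** Use $\mathcal N(R,h)\lesssim R^{\nu_*}$ and take $R=h^{-1/(p+\nu_*)}$. $\square$

For $r=1$ this contains [16, Proposition 3.6].

**Remark 3.3.** Lipschitz continuity survives for all real data in two cases. The first is that of a boundedly supported $\mu\in\mathcal M_1$: fix a large $R$ in the proof of Proposition 3.1, so that the first event is null.

In the second case, (A3) holds and the suprema of the conditional *joint* density over the cubes $i+[0,1]^s$, $i\in\mathbb Z^s$, have a uniformly bounded sum. Put $\Gamma=\Phi-\Phi_0$. For $v\in K$, (2.1) gives

$$|\Gamma(b+v)-\Gamma(b)|\le4L\|v\|+\Gamma(b)-\Gamma(b+v).$$

Since $\Gamma$ is bounded, the integral of the left side over any unit cube is $\lesssim\|v\|$. Every $v\in\mathbb R^s$ is a difference of two elements of $K$ of norm $\lesssim\|v\|$, so this integral bound holds for all $v$. Summing over the cubes and integrating over $A$ proves the claim.

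The second case covers all $\mu\in\mathcal M_1$ when $s=1$, and nondegenerate normal $z$ independent of $A$. Conditions on the variation of the joint density are used for a different purpose in [13].

## 4. Lower bounds

We construct densities that concentrate next to many jumps of $\Phi$ while all their marginals stay regular. We use a principle from tomography [10]: a function whose Fourier transform vanishes on the line $\mathbb R\theta$ has zero marginal in direction $\theta$.

Fix $s\ge2$, $p\ge1$, $T\ge1$, an integer $M>p+s$, a unit vector $d$, and a subspace $E\subset d^\perp$ of dimension $n\ge1$. Let $\pi$ be the orthogonal projection onto $E$, and write $b=b^\perp+td$ with $t=d^Tb$. For a function $g$ and a unit vector $\theta$, let $g^\theta(t)$ be the integral of $g$ over the hyperplane $\theta^Tb=t$. Fourier transforms use the kernel $e^{-2\pi\mathrm i\xi^Tb}$. For $R\ge1$ put

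$$G_R(b)=\big(1+R^{-2}\|\pi b\|^2+\|b-\pi b\|^2\big)^{-M}.$$

Then $\int(1+\|b\|^p)G_R\lesssim R^{p+n}$, and

$$(1+\|b-\lambda\|)^{-2M}\lesssim G_R(b)\qquad\text{if }\|\pi\lambda\|\le TR,\ \ \|\lambda-\pi\lambda\|\le T.\tag{4.1}$$

Each $G_R^\theta$ is a multiple of $(1+t^2/\tau^2)^{-M+(s-1)/2}$ for some $\tau\ge1$. So it is $\lesssim\int G_R$ and decreasing in $|t|$. For large $|t|$, its slope has modulus at least a positive multiple of $|t|^{-2M}$.

An *$\ell$-block with constant $c$* is a nonnegative function $\rho=G+g$ with the following properties. The function $G$ is a positive multiple of some $G_R$. The function $g$ is $C^1$ with $|g|+\|\nabla g\|=O(\|b\|^{-4M})$ at infinity, where no uniformity is required. Moreover:

- **(B1)** $\int G\le c$ and $\int(1+\|b\|^p)\rho\le c$;
- **(B2)** $g^\theta=0$ whenever $\|\theta^\perp\|>3/\ell$;
- **(B3)** $|g^d|\le c$, and $|(g^d)'(t)|\le c|t|^{-3M}$ for $|t|\ge2T+2$.

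**Lemma 4.1.** *For $\ell=1,2,\dots$, let $\rho_\ell$ be an $\ell$-block with constant $c_\ell$. Let $A$ be constant, and let $z$ have density proportional to $\sum_\ell2^{-\ell}\rho_\ell/c_\ell$. Then $\mu\in\mathcal M_p$, and the density of $z$ is at least $2^{-\ell}\rho_\ell/c_\ell$ for each $\ell$.*

**Proof.** By (B1), the sum has integral at most one and a finite $p$th moment. Fix $\theta$. The $G$-parts contribute a bounded marginal that decreases in $|t|$.

The $g$-parts contribute a bounded marginal whose derivative is $O(|t|^{-3M})$ for large $|t|$. For $\theta=\pm d$ this follows from (B3). For other $\theta$ it holds because, by (B2), only finitely many terms are nonzero. For large $|t|$ this derivative is dominated by that of the first $G$-part. Hence (A4) holds. $\square$

**Lemma 4.2.** *Fix $\ell$ and a nonempty relatively open subset $D$ of the unit ball of $d^\perp$. Let $N\ge1$, $0<\delta\le1/N$, and let $P$ be a finite set with $|d^T\lambda|\le T$ for $\lambda\in P$. Suppose that each closed interval of length $\delta$ contains $d^T\lambda$ for at most $H$ points $\lambda\in P$. Put*

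$$J=P+N^{-1}D+(0,\delta)d.$$

*Then there are Schwartz functions $\sigma\ge0$ and $\tilde\sigma$ such that, with constants independent of $N,\delta,P,H$:*

(i) *$\int_J\sigma\gtrsim\#P$ and $\int(1+\|b\|^p)\sigma\lesssim\sum_{\lambda\in P}(1+\|\lambda\|^p)$;*

(ii) *$|\tilde\sigma(b)|\lesssim N^s\sum_{\lambda\in P}(1+N\|b-\lambda\|)^{-6M}$;*

(iii) *$g=\sigma-\tilde\sigma$ satisfies* (B2)*, $|g^d|\lesssim H/\delta$, and $|(g^d)'(t)|\lesssim\#P\,|t|^{-3M}$ for $|t|\ge2T+2$.*

**Proof.** Let $\phi$ be a Schwartz probability density on $d^\perp$, positive on the unit ball, whose Fourier transform is supported in the unit ball. One can take the normalized squared modulus of the transform of a narrow nonnegative bump. Let $\psi$ be a smooth probability density supported in $(0,1)$. Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on $[-1,1]$. Put

$$\sigma(b)=\sum_{\lambda\in P}\Big(\frac N\ell\Big)^{s-1}\phi\Big(\frac N\ell(b^\perp-\lambda^\perp)\Big)\,\frac1\delta\,\psi\Big(\frac{t-d^T\lambda}{\delta}\Big),$$

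and let $\tilde\sigma$ be the convolution of $\sigma$, in the variable $t$, with $N\chi(N\cdot)$.

Each summand gives $J$ mass at least $\int_{D/\ell}\phi>0$. The moment bound and (ii) follow from rapid decay and $\delta\le1/N\le1$.

The transform $\hat g(\xi)$ vanishes unless $\|\xi^\perp\|\le N/\ell$ and $|d^T\xi|\ge N$. This gives (B2). Finally, $\sigma^d\lesssim H/\delta$, and $\sigma^d$ has mass $\#P$ and support in $[-T,T+1]$. The bounds on $g^d=\sigma^d-\sigma^d*N\chi(N\cdot)$ follow from the integrability of $\chi$ and the decay of $\chi'$. $\square$

**Lemma 4.3.** *Fix $D$ as above, $\nu>0$, and positive numbers $\varepsilon_j\to0$. Let $R_j\ge1$ and $\delta_j=R_j^{-p-\nu}$. Let $P_j$ be sets such that*

(a) *distinct points of $P_j$ have distance at least $1/T$, and $\#P_j\ge R_j^n/T$;*

(b) *$\|\pi\lambda\|\le TR_j$ and $\|\lambda-\pi\lambda\|\le T$ for $\lambda\in P_j$;*

(c) *each closed interval of length $\delta_j$ contains $d^T\lambda$ for at most $TR_j^{n-\nu}$ points $\lambda\in P_j$.*

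*Put $J_j=P_j+D+(0,\delta_j)d$. Then, for any constant $A$, there is $\mu\in\mathcal M_p$ with*

$$\limsup_{j\to\infty}\frac{\mu(z\in J_j)}{\varepsilon_jR_j^{-p}}=\infty.$$

**Proof.** Fix $\ell$, omit the index $j$, and apply Lemma 4.2 with $N=1$. Separation gives $\#P\lesssim R^n$ and $\sum_\lambda(1+\|b-\lambda\|)^{-M}\lesssim1$. With (4.1) we obtain $|\tilde\sigma|\le c'G_R$. Hence

$$\rho=R^{-p-n}(c'G_R+\sigma-\tilde\sigma)\ge R^{-p-n}\sigma.$$

Since $R^{-p-n}H/\delta\le T$ for $H=TR^{n-\nu}$, this is an $\ell$-block with a constant $c_\ell$ that is *independent of $j$*. After enlarging $c_\ell$, we also have $\int_J\rho\ge R^{-p}/c_\ell$.

Choose increasing indices $j(\ell)$ with $\ell\,\varepsilon_{j(\ell)}\le2^{-\ell}c_\ell^{-2}$, and apply Lemma 4.1 to the corresponding blocks. $\square$

**Proposition 4.4.** *Assume* (A1), (A2)*. Suppose that, at some dual feasible point $u$, the active constraints are exactly those of $k\ge2$ linearly independent integer columns $w_1,\dots,w_k$. Let $d$ be a unit inner facet normal of $K$ such that $\alpha=(d^Tw_1,\dots,d^Tw_k)$ has entries of both signs. Suppose that, for some $\nu>0$,*

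$$\#\{y\in\mathbb Z^k:\ \|y\|_\infty\le R,\ |\alpha^Ty|\le R^{-p-\nu}\}\lesssim R^{k-1-\nu}\tag{4.2}$$

*along a sequence $R=R_j\to\infty$. Let $m=1$ and $A=e$, where $e\in K$ and $d^Te=1$. Then for every positive function $\omega(h)=o(h^{p/(p+\nu)})$ there is $\mu\in\mathcal M_p$ with*

$$\limsup_{h\downarrow0}\frac{Q(h,\mu)-Q(0,\mu)}{\omega(h)}=\infty.\tag{4.3}$$

*In particular, $\gamma_p(\Phi)\le p/(p+\nu)$.*

**Proof.** Let $E=\operatorname{span}\{w_1,\dots,w_k\}\cap d^\perp$, so that $n=k-1$. Put

$$P_j=\Big\{\sum_{i=1}^ky_iw_i:\ y\in\mathbb Z^k\cap[0,R_j]^k,\ |\alpha^Ty|\le\|\alpha\|_1\Big\}.$$

Since $\alpha$ has entries of both signs, $\alpha^\perp\cap[0,R_j]^k$ contains a $(k-1)$-dimensional ball of radius $\gtrsim R_j$. Rounding its points down shows that $\#P_j\gtrsim R_j^{k-1}$. For large $T$, conditions (a) and (b) of Lemma 4.3 now follow from linear independence. Condition (c) follows from (4.2) by taking differences.

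Put $\Phi_u(b)=\Phi(b)-u^Tb$ and let $\lambda\in P_j$. For $v\in K$ we have $\Phi_u(\lambda+v)\lesssim\|v\|$.

Now let $v\notin K$ be shorter than half the minimal distance in the lattice generated by $w_1,\dots,w_k$. A feasible solution for $\lambda+v$ either uses another integer column, or uses a lattice point different from $\lambda$. In the second case its continuous part has norm bounded away from zero. All columns other than $w_1,\dots,w_k$ have positive reduced costs. Thus $\Phi_u(\lambda+v)\ge3c_0$ for a constant $c_0>0$.

Let $D$ be a small ball in $d^\perp$, close to the origin, whose closure lies in the relative interior of the facet $K\cap d^\perp$. For small $\delta$ and $v\in D+(0,\delta)d$, we then have $v\in K$, $v-\delta e\notin K$ and $\Phi_u(\lambda+v)\le c_0$. Therefore, for large $j$,

$$\Phi(z-\delta_je)-\Phi(z)\ge c_0\qquad(z\in J_j).\tag{4.4}$$

By (2.1), the left side is at least $-L\|e\|\delta_j$ for every $z$. Hence

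$$Q(\delta_j,\mu)-Q(0,\mu)\ge c_0\,\mu(z\in J_j)-L\|e\|\delta_j.$$

Lemma 4.3 with $\varepsilon_j=(\omega(\delta_j)+\delta_j)R_j^p\to0$ gives (4.3). For the last assertion take $\omega(h)=h^{p/(p+\nu)}/\log(1/h)$ near zero. $\square$

**Remark 4.5.** Condition (4.2) holds with $\nu=1$ as soon as some ratio, say $\alpha_1/\alpha_2$, is irrational. Let $3R$ run through the denominators of its continued fraction convergents. Then $|\alpha_1y_1+\alpha_2y_2|\gtrsim1/R$ for nonzero integer pairs with $|y_1|\le2R$ [3]. For large $R$, each choice of $y_3,\dots,y_k$ thus leaves at most one solution.

Condition (4.2) holds with $\nu=k-1$ if

$$|\alpha^Ty|\gtrsim\|y\|^{-k+1/2}\qquad(y\in\mathbb Z^k\setminus\{0\}),\tag{4.5}$$

because then only $y=0$ is counted for large $R$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies (4.5). So does every $\mathbb Q$-basis of a real number field of degree $k$, since the norm of a nonzero algebraic integer has modulus at least one.

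Consequently, for fixed $W'$ and all $W$ outside a null set, the following holds. If the second stage is dual nondegenerate and has a dual feasible basis of $s$ integer columns, some lying strictly on each side of a facet hyperplane of $K$, then $\gamma_p(\Phi)=p/(p+s-1)$.

**Example 4.6.** Write (1.2) in the form (1.1), with cost zero on the integer variables and cost one on the slack variables. The dual feasible set is

$$0\le u_0\le1,\qquad -1\le u_j\le-a_ju_0\quad(j=1,\dots,n),$$

and the remaining constraints $u_j\le1$ are never active. So the second stage is dual nondegenerate.

We have $K=\{b:b_0\ge0\}$, and Proposition 4.4 applies with $u=0$, $k=s$ and $\alpha=(-1,a_1,\dots,a_n)$. For $n=1$ and irrational $a$, Corollary 3.2 and Remark 4.5 give $\gamma_p(\Phi_a)=p/(p+1)$. For $a_j=2^{-j/s}$ they give $\gamma_p(\Phi_a)=p/(p+s-1)$.

The exponents between these values also occur. We obtain them from singular linear forms in the sense of Khintchine [7].

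**Proposition 4.7.** *Let $s\ge2$, $p\ge1$ and $\nu\in[1,s-1]$. There is $a\in(0,1)^{s-1}$ with $\gamma_p(\Phi_a)=p/(p+\nu)$.*

**Proof.** By Example 4.6 we may assume $n=s-1\ge2$. Put $\kappa=p+\nu$. For large integers $R_1<R_2<\cdots$ define

$$B_i=\lfloor R_i^{(\nu-1)/(n-1)}\rfloor,\quad v_i=(1,B_i,\dots,B_i^{n-1}),\quad F_i=\lfloor R_i^\kappa/3\rfloor,\quad \Delta_i=2F_1\cdots F_i,$$

$$a^{(i)}=(\tfrac12,\dots,\tfrac12)+\sum_{l\le i}v_l/F_l\ \in\ \Delta_i^{-1}\mathbb Z^n.$$

Note that $\|v_i\|_\infty\le R_i^{\nu-1}$ and $\|v_i\|_\infty/F_i\lesssim R_i^{-p-1}$. Choose the $R_i$ successively so large that $a=\lim a^{(i)}$ lies in $(0,1)^n$ and

$$\|a-a^{(i)}\|_1\le e^{-(\kappa+1)\Delta_i},\qquad \Delta_{i-1}R_i^{-p}\to0.\tag{4.6}$$

We first verify (4.2) at $R=R_i\le e^{\Delta_i}$. Suppose that $y\in\mathbb Z^n$, $y_0\in\mathbb Z$, $\|y\|_\infty\le R$ and $|a^Ty-y_0|\le R^{-\kappa}$. By (4.6),

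$$\big|(a^{(i-1)T}y-y_0)+v_i^Ty/F_i\big|\le2R^{-\kappa}.$$

The second summand is $O(R^{-p})$, and the first is a multiple of $1/\Delta_{i-1}$. For large $i$ the first must vanish. Then $|v_i^Ty|\le2/3$, so $v_i^Ty=0$.

This equation determines $y_1,\dots,y_{n-1}$ successively modulo $B_i$, and these determine $y_n$ and $y_0$. There are at most $(2R/B_i+1)^{n-1}\lesssim R^{n-\nu}$ solutions. Proposition 4.4 gives $\gamma_p(\Phi_a)\le p/\kappa$.

For the converse, let $R$ be large, put $h=R^{-\kappa}$, and choose $i$ with $e^{\Delta_{i-1}}\le R\le e^{\Delta_i}$. By (4.6), each point of $\mathcal T_d(R)$ is within $O(h)$ of a number

$$l/\Delta_{i-1}+l'/F_i,\qquad l,l'\in\mathbb Z,\quad |l'|\lesssim RR_i^{\nu-1}.$$

If $R\ge R_i$, there are $\lesssim R^\nu$ values of $l'$. If $R<R_i$, then $|l'|/F_i\lesssim R^{-p}=hR^\nu$. In both cases

$$\mathcal N(R,h)\lesssim\Delta_{i-1}R^\nu\le R^\nu\log R.$$

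Proposition 3.1 gives the modulus of continuity $O(h^{p/\kappa}\log(1/h))$ on bounded sets. $\square$

The next result stays within the rational setting of [16]. It shows that the Lipschitz constant there can be exponential in the encoding length, with two constraints, coefficients in $[-1,1]$ and one fixed distribution.

**Proposition 4.8.** *In* (1.2) *let $n=m=1$ and $A=(1,0)^T$. Let $a^{(j)}\in(0,1)$ be reduced fractions with denominators $N_j\to\infty$. Denote by $\Lambda_j(\mu)$ the least Lipschitz constant on $[0,1]$ of the corresponding expected recourse function. Then $\Lambda_j(\mu)=O(N_j)$ for every $\mu\in\mathcal M_p$. For any positive $\varepsilon_j\to0$ there is $\mu\in\mathcal M_p$ with*

$$\limsup_{j\to\infty}\frac{\Lambda_j(\mu)}{\varepsilon_jN_j}=\infty.$$

**Proof.** We can take $L=2$ for all $a$. Rounding $y_1$ down and $y_0$ up shows that we can take $\beta=3$. Since $\mathcal T_d(R)\subset N_j^{-1}\mathbb Z$, Proposition 3.1 with $R\to\infty$ gives the upper bound.

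For the lower bound, let $d=(1,0)^T$, $E=d^\perp$, $T=\nu=1$, $R_j=N_j$, $D=\{0\}\times(-\frac18,\frac18)$ and

$$P_j=\{(a^{(j)}y-\lfloor a^{(j)}y\rfloor,\ y):\ y=0,\dots,N_j-1\}.$$

The first coordinates are distinct multiples of $1/N_j$, so Lemma 4.3 applies.

Let $z\in J_j$ and $\delta_j\le1/8$. Then $\Phi(z)\le1/4$. At $z-\delta_jd$ one must change $y_1$ or increase $y_0$, so $\Phi(z-\delta_jd)\ge7/8$. Thus

$$\Lambda_j(\mu)\ge\tfrac12N_j^{p+1}\mu(z\in J_j)-L.$$

Apply Lemma 4.3 with $\varepsilon_j+1/N_j$ in place of $\varepsilon_j$. $\square$

We close the section by showing that, without nondegeneracy, no positive exponent depending only on $s$ and $p$ is valid.

**Proposition 4.9.** *Let $r\ge2$, $p\ge1$, and let $\omega(h)=o(h^{p/(p+r-1)})$ be positive. There are a second stage satisfying* (A1), (A2)*, with $s=2$, $\bar s=r$ and rank $r$, and a measure $\mu\in\mathcal M_p$ with $m=1$ and constant $A$, for which* (4.3) *holds.*

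**Proof.** Example 4.6 covers $r=2$, so let $r\ge3$. The idea is to arrange the jumps in fine staircases along parallel lines, whose direction changes from one scale to the next.

*Step 1: the data.* Let $W'$ be the $2\times2$ identity matrix, $q'=(1,1)^T$ and $q=0$. Let $W$ have first row $\zeta\in(-2,-1)^r$ and second row $\alpha$, where $\alpha$ has entries of both signs. The value function is

$$\Phi^\zeta(b)=\min\{\|b-Wy\|_1:\ Wy\le b,\ y\in\mathbb Z^r_+\}.$$

Some column of $W$ is negative, so (A2) holds. The point $(1/2,0)$ is strictly dual feasible, so (A1) holds and $V=\{0\}$.

Choose $\alpha$ satisfying (4.5) with $k=r$, which makes the rank equal to $r$. We also require that, for every nonzero $v\in\mathbb Z^r$, there be $c\in(0,1]$ and infinitely many integers $R$ with

$$|\alpha^Ty|\ge cR^{2-r}\qquad(y\in\mathbb Z^r,\ v^Ty=0,\ 0<\|y\|_\infty\le2rR).\tag{4.7}$$

Almost every $\alpha$ has this property. Indeed, fix $v$ and a bounded set of vectors $\alpha$. Those violating (4.7) have measure $\lesssim cR^{2-r}\sum_y\|y\|^{-1}\lesssim c$, because $y$ ranges over a lattice of rank $r-1\ge2$. By Fatou's lemma, those violating it for all large $R$ also have measure $\lesssim c$. Let $c\to0$.

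Put $A=e=(1,1)^T$, $d=(0,1)^T$, $E=d^\perp$ and $T=\max\{2r,\|\alpha\|_1\}$. Starting from a closed ball $U_0\subset(-2,-1)^r$, we construct nested closed balls $U_\ell$ and $\ell$-blocks $\rho_\ell$.

Given $U_{\ell-1}$, choose an integer $\vartheta\ge1$ and $\zeta^\ell\in\operatorname{int}U_{\ell-1}$ with $v=\vartheta(\zeta^\ell+\ell\alpha)\in\mathbb Z^r$. The vector $v$ has a negative entry, so it is nonzero. In Steps 2 and 3 we use $\zeta=\zeta^\ell$. With $\eta=\vartheta(1,\ell)^T$, all points $Wy$ then lie on the lines $\eta^Tb\in\mathbb Z$. Let $R$ be large and satisfy (4.7) for this $v$. Constants may depend on the choices made so far, but not on $R$.

*Step 2: the jumps.* Put $N=R^{r-2}$, $\delta=R^{-(p+r-1)}$ and

$$P=\{Wy:\ y\in\mathbb Z^r\cap[0,R]^r,\ |\alpha^Ty|\le\|\alpha\|_1\},\qquad J=P+(0,c/N)\times(0,\delta).$$

The map $y\mapsto Wy$ is injective on $\mathbb Z^r$, so $\#P\asymp R^{r-1}$ by the count used in Proposition 4.4. By (4.5) we can take $H=1$ in Lemma 4.2. By (4.7), distinct points of $P$ on the same line have distance at least $c/N$. Hence all distances in $P$ are $\gtrsim1/N$.

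Let $\lambda=Wy\in P$ and $z\in\lambda+(0,c/N)\times(0,\delta)$. Then $\Phi^\zeta(z)\le c/N+\delta$. Suppose that $\tilde\lambda=W\tilde y\le z-\delta e$ with $\tilde y\in\mathbb Z^r_+$. The integer $\eta^T(\tilde\lambda-\lambda)$ is less than $\vartheta c/N<1$.

If this integer were zero, then $v^T(y-\tilde y)=0$ and $\tilde\lambda-\lambda=(\ell\tau,-\tau)$ with $0<\tau=\alpha^T(y-\tilde y)<c/N$. Also $\|\tilde y\|_1\le-\tilde\lambda_1\le-\lambda_1\le2rR$. This contradicts (4.7).

So $\eta^T\tilde\lambda\le\eta^T\lambda-1$, which gives $\|z-\delta e-\tilde\lambda\|_1\ge1/(\vartheta\ell)-2\delta$. For large $R$, therefore,

$$\Phi^\zeta(z-\delta e)-\Phi^\zeta(z)\ge\frac1{2\vartheta\ell}\qquad(z\in J).\tag{4.8}$$

*Step 3: the block.* Take $\sigma,\tilde\sigma$ from Lemma 4.2 with $D=(0,c)\times\{0\}$. Let $F$ be the function $\sum_{i\in\mathbb Z}N/(1+N^2(t-i)^2)$, normalized to have mean one. It is smooth and has period one.

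Let $\tilde G$ be the convolution of $G_R^2$ with a fixed Schwartz probability density whose Fourier transform is supported in the disc of radius $1/2$. Since $G_R^2(b+b')\lesssim(1+\|b'\|)^{4M}G_R^2(b)$ for all $b,b'$, we have $\tilde G\asymp G_R^2$ and $\|\nabla\tilde G\|\lesssim G_R^2$. In particular, $\tilde G\le c''G_R$.

Split the exponent in Lemma 4.2(ii) as $4M+M+M$. The first factor is $\lesssim G_R^2(b)$ by (4.1). The second is $\lesssim F(\eta^Tb)/N$, because $\eta^T\lambda\in\mathbb Z$. The third has a bounded sum over $P$, by separation. Hence $|\tilde\sigma(b)|\le c'NF(\eta^Tb)\tilde G(b)$, and

$$\rho=R^{-(p+r-1)}\Big[c'c''NG_R+(\sigma-\tilde\sigma)+c'N\big(F(\eta^T\cdot)-1\big)\tilde G\Big]\ \ge\ R^{-(p+r-1)}\sigma.$$

We check that $\rho$ is an $\ell$-block. The Fourier transform of $(F(\eta^T\cdot)-1)\tilde G$ is supported within distance $1/2$ of the nonzero integer multiples of $\eta$. At such frequencies, $0<|\xi_1|\le3\|\xi\|/\ell$. So this term satisfies (B2) and has zero marginal in direction $d$. Lemma 4.2(iii) now gives (B2) and (B3) for $\rho$.

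The function $F(\eta^T\cdot)$ has integral one over each axis-parallel unit square, and $(1+\|b\|^p)G_R(b)$ varies by a bounded factor on such a square. Therefore

$$\int(1+\|b\|^p)\,NF(\eta^Tb)\,\tilde G(b)\,\mathrm db\lesssim NR^{p+1}=R^{p+r-1}.$$

Together with Lemma 4.2(i), this gives (B1). The block constant $c_\ell$ is independent of $R$.

*Step 4: passage to the limit.* For any $\zeta\in(-2,-1)^r$ put

$$I(\zeta)=\int\big(\Phi^\zeta(z-\delta e)-\Phi^\zeta(z)+2\delta\big)\rho(z)\,\mathrm dz.$$

The integrand is nonnegative. By (4.8) and Lemma 4.2(i), after enlarging $c_\ell$ we have $I(\zeta^\ell)\ge2R^{-p}/c_\ell$. Fix $R=R_\ell$, and with it $\delta_\ell$ and $\rho_\ell$, so large that

$$2^{-\ell}c_\ell^{-2}R_\ell^{-p}\ge\ell\,(\omega(\delta_\ell)+\delta_\ell).$$

A feasible $y$ costs at least $b_1+\|y\|_1$. So, for fixed $b$, only finitely many $y$ matter, uniformly in $\zeta$. It follows that $\Phi^\zeta(b)$ is continuous in $\zeta$ at $\zeta^\ell$ whenever $b_1\notin\{(\zeta^\ell)^Ty:y\in\mathbb Z^r\}$. By Fatou's lemma, $I\ge R_\ell^{-p}/c_\ell$ on some closed ball $U_\ell\subset U_{\ell-1}$ around $\zeta^\ell$.

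Finally, take $\zeta\in\bigcap_\ell U_\ell$, and take $\mu$ from Lemma 4.1. For every $\ell$,

$$Q(\delta_\ell,\mu)-Q(0,\mu)+2\delta_\ell\ge\ell\,(\omega(\delta_\ell)+\delta_\ell),$$

which proves (4.3). $\square$

## 5. Stability

Let $C$ be compact, and let $\varphi(\mu)$ be the optimal value of $\mathrm P(\mu)$. The joint continuity in [16, Proposition 3.8] does not need rationality. Given Section 2, the usual argument [4,16] applies.

**Proposition 5.1.** *Assume* (A1), (A2)*. Let $\mu_j\to\mu$ weakly, with uniformly bounded $p$th moments for some $p>1$. Suppose that, under $\mu$, the conditional distribution of $z$ has a density for almost all $A$. Then $Q(x_j,\mu_j)\to Q(x,\mu)$ whenever $x_j\to x$, and $\varphi(\mu_j)\to\varphi(\mu)$.*

**Proof.** The laws of $z-Ax_j$ under $\mu_j$ converge weakly to the absolutely continuous law of $z-Ax$ under $\mu$. The function $\Phi$ is continuous almost everywhere and has linear growth. The continuous mapping theorem and uniform integrability give the first assertion. It implies uniform convergence on $C$, and hence the second. $\square$

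The rate of stability does depend on rationality. Let $\mathcal W_1$ be the Wasserstein distance of order one. Absolute continuity alone gives no Hölder estimate in $\mathcal W_1$ [16, Example 3.10]. On $\mathcal M_p$ we have the following result, whose case $\nu_*=0$ is the usual square-root coupling bound.

**Proposition 5.2.** *Assume* (A1), (A2)*, let $C$ be compact and $\mu\in\mathcal M_p$. For all $\mu'$ with $\mathcal W_1(\mu,\mu')\le1$,*

$$|\varphi(\mu)-\varphi(\mu')|\lesssim\mathcal W_1(\mu,\mu')^{p/(2p+\nu_*)}.$$

*In the setting of Proposition* 4.4*, with $C=\{0\}$, there is $\mu\in\mathcal M_p$ for which no exponent greater than $p/(2p+\nu)$ is valid.*

**Proof.** Let $\varepsilon=\mathcal W_1(\mu,\mu')>0$ and $x\in C$. Under an optimal coupling, put $b=z-Ax$ and $b'=z'-A'x$. Let $R\ge2$ and $h\le1$. As in Proposition 3.1, the term $\beta$ is needed only if $\|b-b'\|>h$, or $\|b\|\ge R-1$, or $\operatorname{dist}(d^Tb,\mathcal T_d(R))\le h$ for some $d\in\mathcal D$. Markov's inequality and (3.1) give

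$$|Q(x,\mu)-Q(x,\mu')|\lesssim\varepsilon+\varepsilon/h+R^{-p}+hR^{\nu_*}.$$

Take $R=2\varepsilon^{-1/(2p+\nu_*)}$ and $h=R^{-p-\nu_*}$.

For the lower bound, use the sets $J_j$ from the proof of Proposition 4.4. By Lemma 4.3 there is $\mu$ with $m_j:=\mu(z\in J_j)\ge R_j^{-p}/\log R_j$ for infinitely many $j$. Obtain $\mu_j$ by moving the mass in $J_j$ by $-\delta_je$. Then $\mathcal W_1(\mu,\mu_j)\lesssim m_j\delta_j$, while $\varphi(\mu_j)-\varphi(\mu)\ge c_0m_j$ by (4.4). For $p/(2p+\nu)<\gamma\le1$, along these indices,

$$\frac{\varphi(\mu_j)-\varphi(\mu)}{\mathcal W_1(\mu,\mu_j)^\gamma}\gtrsim\frac{R_j^{\gamma(2p+\nu)-p}}{\log R_j}\longrightarrow\infty.\qquad\square$$

For (1.2) with $a_j=2^{-j/s}$, the best stability exponent on $\mathcal M_1$ is therefore $1/(s+1)$, whereas $1/2$ is valid for all rational data.

## 6. Conclusions

Under dual feasibility and complete recourse, rationality can be dropped from the joint continuity result of [16] (Proposition 5.1), but not from its Lipschitz result. With $p$th moments and the marginal condition (A4), the exponent $p/(p+r-1)$ takes the place of Lipschitz continuity (Corollary 3.2). It is optimal for every rank $r\ge2$, already with two constraints (Proposition 4.9).

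For dual nondegenerate second stages with $s\ge2$ the worst exponent is $p/(p+s-1)$, and Diophantine properties of the coefficients produce every exponent from there up to $p/(p+1)$ (Proposition 4.7). For rational coefficients the same mechanism appears in the size of the Lipschitz constant (Proposition 4.8).

We have not determined $\gamma_p(\Phi)$ for every individual second stage. As in [16], the constants in (A4) may depend on the direction, and our constructions use this freedom. The optimal exponents under a direction-independent version of (A4) remain open.
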